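\documentclass[]{siamart190516}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithmic,algorithm}

\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\scp[1]{\big\langle#1\big\rangle}
\newcommand*\vp{\pmb y}
\newcommand*\va{\pmb a}
\newcommand*\al{\pmb \alpha}
\newcommand*\eps{\pmb \epsilon}
\newcommand*\gam{\pmb \gamma}
\newcommand*\Obs{\mathcal{O}}

\title{A short convergence proof for a greedy reconstruction algorithm in the linear-quadratic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Buchwald, Ciaramella and Salomon for the
greedy reconstruction algorithm. The theorem concerns an observable linear system whose unknown
control matrix is a combination of $K$ given linearly independent matrices. It states that the $K$
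controls selected by the algorithm determine this matrix from noise-free final-time measurements.
The admissible controls are assumed to span a dense subspace of $L^2$, a condition implicit in the
original proof. The argument rests on one elementary fact: a combination of the given matrices that
produces no response to the selected controls produces no response to any admissible control.
This fact does not depend on observability, and it also gives the convergence result for
non-fully observable systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether an operator in a controlled system can be recovered from measurements depends on the
controls used in the experiments. The greedy reconstruction (GR) algorithm of Maday and Salomon
\cite{MS} selects these controls offline, before any data are taken. It visits a list of ansatz
matrices and, for each one, solves a least-squares problem (the fitting step) and a maximization
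problem (the discriminatory step). Further developments of the method can be found in
\cite{thesis,BCS2,BCSS,BCV}.

The first convergence theorem is due to Buchwald, Ciaramella and Salomon
\cite[Theorem~5.6]{BCS}.\footnote{Statement numbers, and our comments on earlier proofs, refer to
the arXiv versions of the cited papers.}
For the reconstruction of the control matrix of an observable linear system, it asserts that the
selected controls make the Gram matrix $\widehat W$ of the online least-squares problem positive
definite. Their proof shows, one block at a time, that the leading blocks of the partial Gram
matrices are positive definite. It rewrites the algorithm in terms of these blocks, computes the
kernel of a bordered positive semi-definite matrix, and identifies this kernel with the solution of
the fitting step. It then shows that each discriminatory step has a positive value, using a
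piecewise constant control, a power series and the isolated zeros of analytic functions
\cite[Lemmas~5.1--5.3 and~5.5]{BCS}. The later analysis in \cite[Sections~4 and~5.1]{BCS2} follows
the same scheme.

A close relative of the GR algorithm is the empirical interpolation method \cite{EIM}. For scalar
outputs and nonzero discriminatory values, the GR algorithm is the generalized version of this
method \cite{GEIM} with a prescribed basis. Its well-posedness then follows from the triangular form
of an interpolation matrix \cite[Lemma~3]{GEIM}, or from a null-vector argument that uses the inverse
of the previous interpolation matrix \cite[Lemmas~2.2 and~3.2]{CEL}. Both proofs rely on exact
interpolation. For vector-valued outputs the fitting step is overdetermined and in general leaves a
nonzero residual, as in the least-squares variant of empirical interpolation described in
\cite[Appendix~B.3]{Taddei}.

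Our purpose is to prove the convergence theorem with less machinery, for outputs of any dimension.
We do so by changing the statement proved by induction. In place of positive definiteness, we show
that, on the span of the first $k$ ansatz matrices, \emph{the first $k$ controls detect everything
that any admissible control detects}. This remains true when a fitting step has many solutions or a
discriminatory step has value zero, so neither situation has to be excluded. No matrix is inverted,
no kernel is computed and no test control is constructed. Observability is used once, after the
induction is over.

Some ingredients are borrowed. The insight that the fitting step finds the direction missed by the
earlier controls belongs to \cite{BCS}. Arguing from a null vector, and noting that a zero greedy
maximum forces a zero residual, both appear for scalar interpolation in
\cite[Lemma~2.2 and Corollary~2.3]{CEL}. Our last step is the textbook differentiation behind
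Kalman's rank criterion; see, e.g., \cite{Sontag}. No result of these works is invoked in our proofs.

Section~\ref{sec:notation} collects the notation and Section~\ref{sec:LQ} states the problem and the
algorithm. The convergence theorem is proved in Section~\ref{sec:conv}, which ends with the case of
non-fully observable systems. Section~\ref{sec:conclusions} concludes.

\section{Notation}\label{sec:notation}

The Euclidean scalar product and norm are written $\scp{\cdot,\cdot}$ and $\norm{\,\cdot\,}_2$, and
$\pmb e_1,\dots,\pmb e_M$ is the canonical basis of $\mathbb{R}^M$. We fix $T>0$ and put
$L^2:=L^2(0,T;\mathbb{R}^M)$. Given $B_1,\dots,B_K\in\mathbb{R}^{N\times M}$, we set $V_0:=\{0\}$ and,
for $1\le k\le K$,
\begin{equation*}
V_k:={\rm span}\{B_1,\dots,B_k\},\qquad
B(\al):=\sum_{j=1}^k\al_jB_j\quad\text{for }\al\in\mathbb{R}^k.
\end{equation*}
For $A\in\mathbb{R}^{N\times N}$ and $C\in\mathbb{R}^{P\times N}$, the observability matrix
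$\Obs\in\mathbb{R}^{NP\times N}$ has the block rows $C,CA,\dots,CA^{N-1}$. The system is called fully
observable if ${\rm rank}\,\Obs=N$.

\section{The linear-quadratic problem and the GR algorithm}\label{sec:LQ}

The setting is that of \cite[Section~4]{BCS}. Let $E_{ad}\subset L^2$ be a non-empty, weakly compact
set of admissible controls. For $B\in\mathbb{R}^{N\times M}$ and $\eps\in L^2$, let $\vp_T(B,\eps)$ be
the value at time $T$ of the solution of
\begin{equation*}
\dot{\vp}(t)=A\vp(t)+B\eps(t),\qquad \vp(0)=\vp_0 .
\end{equation*}
Here $A$, $C$ and $\vp_0$ are known, while the true control matrix $B^\star$ is not.
Algorithm~\ref{algo:GR} selects controls $\eps^1,\dots,\eps^K$.\footnote{In \cite[(4.5)]{BCS} the
factor $C$ in front of $\vp_T(0,0)$ is missing. This is a misprint, as \cite[Lemma~5.2]{BCS} shows.}
The outputs $C\vp_T(B^\star,\eps^m)$ are then measured, and one solves the online problem
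\begin{equation}\label{eq:online}
\min_{\al\in\mathbb{R}^K}J(\al),\qquad
J(\al):=\sum_{m=1}^K\norm{C\vp_T(B^\star,\eps^m)-C\vp_T(B(\al),\eps^m)}_2^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{GR algorithm for linear-quadratic problems \cite{BCS,MS}}\label{algo:GR}
\begin{small}
\begin{algorithmic}[1]
\REQUIRE Matrices $B_1,\dots,B_K\in\mathbb{R}^{N\times M}$.
\STATE Choose $\eps^1$ maximizing $\norm{C\vp_T(B_1,\eps)-C\vp_T(0,0)}_2^2$ over $\eps\in E_{ad}$.
\FOR{$k=1,\dots,K-1$}
\STATE \underline{Fitting step}: choose $\al^k$ minimizing, over $\al\in\mathbb{R}^k$,
$$\sum_{m=1}^k\norm{C\vp_T(B_{k+1},\eps^m)-C\vp_T(B(\al),\eps^m)}_2^2 .$$
\STATE \underline{Discriminatory step}: choose $\eps^{k+1}$ maximizing, over $\eps\in E_{ad}$,
$$\norm{C\vp_T(B_{k+1},\eps)-C\vp_T(B(\al^k),\eps)}_2^2 .$$
\ENDFOR
\end{algorithmic}
\end{small}
\end{algorithm}

By variation of constants, $C\vp_T(X,\eps)=Ce^{TA}\vp_0+\gam(X,\eps)$, where the \emph{response}
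\begin{equation}\label{eq:gamma}
\gam(X,\eps):=\int_0^TCe^{(T-s)A}X\eps(s)\,ds
\end{equation}
is linear in $X\in\mathbb{R}^{N\times M}$. Put $R_1:=B_1$ and $R_{k+1}:=B_{k+1}-B(\al^k)$. The term
$Ce^{TA}\vp_0$ cancels in every difference of outputs, so the algorithm says that, for $k=1,\dots,K$,
\begin{itemize}
\item[(F)] $R_k$ minimizes $\sum_{m<k}\norm{\gam(X,\eps^m)}_2^2$ over $X\in B_k+V_{k-1}$;
\item[(D)] $\eps^k$ maximizes $\norm{\gam(R_k,\eps)}_2$ over $\eps\in E_{ad}$.
\end{itemize}
Both problems have solutions: (F) is a finite-dimensional linear least-squares problem, and the
function in (D) is weakly continuous. The results below hold for every choice of these solutions.
Finally, the Gram matrix $\widehat W\in\mathbb{R}^{K\times K}$ of \cite[(5.2)]{BCS} is defined by
\begin{equation}\label{eq:W}
[\widehat W]_{\ell,j}:=\sum_{m=1}^K\scp{\gam(B_\ell,\eps^m),\gam(B_j,\eps^m)} .
\end{equation}

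\section{Convergence analysis}\label{sec:conv}

We need one lemma about the algorithm. It holds for arbitrary $A$, $C$ and $B_1,\dots,B_K$.

\begin{lemma}[The selected controls miss nothing]\label{lem:key}
Let $\eps^1,\dots,\eps^K$ be generated by Algorithm~\ref{algo:GR}, let $0\le k\le K$, and let
$X\in V_k$. If $\gam(X,\cdot)$ vanishes at $\eps^1,\dots,\eps^k$, then it vanishes on all of $E_{ad}$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. If $X\in V_{k-1}$, the induction hypothesis
applies. Otherwise, rescale $X$ so that $X\in B_k+V_{k-1}$. Then $X$ has cost zero in (F), and hence
so does the minimizer $R_k$. Thus the response of $X-R_k\in V_{k-1}$ vanishes at
$\eps^1,\dots,\eps^{k-1}$, and the induction hypothesis gives $\gam(X,\cdot)=\gam(R_k,\cdot)$ on
$E_{ad}$. By (D), the maximum of $\norm{\gam(X,\cdot)}_2$ over $E_{ad}$ is therefore attained at
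$\eps^k$, where the value is zero.
\end{proof}

To identify $B^\star$, enough controls must be admissible. We make explicit a condition that is
implicit in \cite{BCS}; see Remark~\ref{rem:Ead}.

\begin{assumption}[Admissible controls]\label{ass:Ead}
The linear span of $E_{ad}$ is dense in $L^2$.
\end{assumption}

The main theorem of \cite{BCS} now follows directly.

\begin{theorem}[Convergence for fully observable systems]\label{thm:main}
Let Assumption~\ref{ass:Ead} hold and let ${\rm rank}\,\Obs=N$. Let $B_1,\dots,B_K$ be linearly
independent, $1\le K\le NM$, and let $B^\star=B(\al^\star)$ with $\al^\star\in\mathbb{R}^K$. Then, for
any controls $\eps^1,\dots,\eps^K$ generated by Algorithm~\ref{algo:GR}, the matrix $\widehat W$ is
positive definite and $\al^\star$ is the unique solution of \eqref{eq:online}.
\end{theorem}

\begin{proof}
Let $\va\in\mathbb{R}^K$ and $X:=B(\va)$. By linearity of the response,
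\begin{equation}\label{eq:quad}
J(\al^\star+\va)=\sum_{m=1}^K\norm{\gam(X,\eps^m)}_2^2=\scp{\va,\widehat W\va}.
\end{equation}
Both claims follow if this sum vanishes only for $\va=0$. Suppose that it vanishes. By
Lemma~\ref{lem:key} and \eqref{eq:gamma}, each row of the smooth function $s\mapsto Ce^{(T-s)A}X$ is
orthogonal in $L^2$ to $E_{ad}$. By Assumption~\ref{ass:Ead}, this function is zero on $[0,T]$.
Differentiating $j$ times at $s=T$ gives $CA^jX=0$ for $j=0,\dots,N-1$, that is, $\Obs X=0$. The rank
condition yields $X=0$, and linear independence yields $\va=0$.
\end{proof}

\begin{remark}[On the admissible set]\label{rem:Ead}
The only hypotheses on $E_{ad}$ listed in \cite[Section~4]{BCS} are non-emptiness and weak
compactness. These alone cannot suffice, since $E_{ad}=\{0\}$ gives $\widehat W=0$. The proof of
\cite[Lemma~5.5]{BCS} also takes the controls ${\bf 1}_{[\delta,T]}\,\pmb e_i$, with $0<\delta<T$ and
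$1\le i\le M$, to be admissible. They span a dense subspace of $L^2$, so Assumption~\ref{ass:Ead}
holds there. It also holds if $0$ is an interior point of $E_{ad}$, as required in
\cite[Section~2]{BCS2}.

Moreover, Lemma~\ref{lem:key} settles the case of an arbitrary admissible set. Together with
\eqref{eq:quad}, it gives
\begin{equation*}
\ker\widehat W=\{\va\in\mathbb{R}^K:\ \gam(B(\va),\eps)=0\text{ for all }\eps\in E_{ad}\}.
\end{equation*}
This space lies in the kernel of the Gram matrix of every finite family of admissible controls.
Hence, even without Assumption~\ref{ass:Ead}, the GR controls make the Gram matrix positive definite
whenever some finite admissible family does.
\end{remark}

The rank condition and linear independence entered only in the last sentence of the proof of
Theorem~\ref{thm:main}. Omitting that sentence leads to the result for systems that are not fully
observable.

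\begin{theorem}[Convergence for non-fully observable systems]\label{thm:nonobs}
Let Assumption~\ref{ass:Ead} hold, let $A$, $C$ and $B_1,\dots,B_K$ be arbitrary, and suppose that
$\Obs B^\star=\Obs B'$ for some $B'\in V_K$. Then, for any controls generated by
Algorithm~\ref{algo:GR}, the set of solutions of \eqref{eq:online} is
\begin{equation*}
\{\al\in\mathbb{R}^K:\ \Obs B(\al)=\Obs B^\star\}.
\end{equation*}
\end{theorem}

\begin{proof}
If $\Obs X=0$, the Cayley--Hamilton theorem gives $CA^jX=0$ for all $j\ge0$, and so
$\gam(X,\cdot)=0$. Applying this to $B^\star-B'$, we obtain
\begin{equation*}
J(\al)=\sum_{m=1}^K\norm{\gam(B(\al)-B',\eps^m)}_2^2 .
\end{equation*}
Thus the minimum of $J$ is zero, and $\Obs(B(\al)-B')=0$ implies $J(\al)=0$. Conversely, if
$J(\al)=0$, the proof of Theorem~\ref{thm:main}, applied to $X=B(\al)-B'\in V_K$, gives $\Obs X=0$.
\end{proof}

\begin{remark}[Bases adapted to the observability matrix]
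Let $r:={\rm rank}\,\Obs$, and let $\pmb v_1,\dots,\pmb v_N$ be a basis of $\mathbb{R}^N$ whose last
$N-r$ vectors span $\ker\Obs$. As in \cite{BCS}, take $B_{(i-1)M+\ell}:=\pmb v_i\pmb e_\ell^\top$ for
$1\le i\le N$ and $1\le\ell\le M$, and expand $B^\star=\sum_{j=1}^{NM}\al_j^\star B_j$. The matrices
$\Obs B_j$ are linearly independent for $j\le rM$ and vanish for $j>rM$. If the algorithm is run on
$B_1,\dots,B_K$ with $rM\le K\le NM$, then, under Assumption~\ref{ass:Ead},
Theorem~\ref{thm:nonobs} shows that $\al$ solves \eqref{eq:online} exactly when $\al_j=\al_j^\star$
for all $j\le rM$. This recovers \cite[Theorem~5.10 and Corollary~5.11]{BCS}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

In the linear-quadratic case, convergence requires only two properties of the GR algorithm: the
fitting step finds an exact fit when one exists, and the discriminatory step finds a nonzero response
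when one exists. These imply that, on the ansatz space, the selected controls distinguish the same
matrices as the whole admissible set. If that set has dense span, the indistinguishable matrices are
exactly those whose difference is annihilated by the observability matrix. The argument uses the
linearity of the response in the unknown matrix, and we make no claim about the nonlinear Hamiltonian
problem of \cite{MS}.

\end{document}
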